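# The Critical Correlation and the Exact Signal Exponent of Marginal Screening in Ultrahigh Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sure screening theorems for additive models assume that every active covariate has a large marginal regression function. We determine when this assumption follows from the model. Suppose that the covariates are uniform on $[0,1]$ with pairwise Gaussian copulas, that the sup norms of the components have a bounded sum, and that the component to be detected is Hölder of order $\alpha\in(0,1]$. Let $\rho$ bound the absolute latent correlations among the active covariates. If $\rho^2<\alpha/(1+\alpha)$, the marginal regression function is at least a power of the component, without any eigenvalue or incoherence condition. Otherwise an active covariate can be independent of the response. For Lipschitz components the critical correlation is $1/\sqrt2$. The best power is $1/\vartheta$, where $\vartheta$ is the value of an explicit obstacle problem. Suppose further that the errors, which may be heteroscedastic, are nondegenerate with exponential-type tails, and that $\ln n\le\ln p\le n^\iota$ with $\iota<1$. Then a multiscale marginal empirical likelihood retains every Hölder component of size $(\ln p/n)^\kappa$ when $\kappa<\vartheta/2$. When $\kappa>\vartheta/2$, every marginal ranking fails on some model in this class.

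**Keywords:** marginal empirical likelihood; sure screening; additive model; Gaussian copula; Hardy's uncertainty principle

**2020 Mathematics Subject Classification:** Primary 62G08; Secondary 62G20, 31A05

## §1. Introduction

When the number $p$ of covariates grows exponentially with the sample size $n$, it is common to examine the covariates one at a time and discard those that show little association with the response. Fan and Lv [1] introduced this approach for linear models. For the additive model $Y=\sum_j m_j(X_j)+\varepsilon$ of Stone [2], Fan et al. [3] ranked marginal spline fits. Chang et al. [4] ranked marginal empirical likelihood ratios. Their idea was carried to additive models with kernels by Chang et al. [5] and with B-splines by Zhang et al. [6].

The aim is to retain the covariates with $m_j\ne0$. The theorems, however, assume a lower bound on a different function, $f_j(x)=\mathsf E(Y\mid X_j=x)$. The bound is on the $L^2$ norm in [3, Condition C], on the sup norm in [5, (A.3)], and on the $L^1$ norm in [6, A2]. It can fail, because the other components contribute to $f_j$ and may cancel $m_j$. Both [3] and [6] illustrate this with a Gaussian linear example from [7], and both propose iterative screening as a remedy.

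Known ways of deriving a marginal signal are restrictive. Independent covariates give $f_j=m_j$, a fact used in [8]. In linear models one can impose faithfulness or incoherence conditions [9, 10], which limit the combined influence of the other active covariates. One can also draw the coefficients at random [11]. No bound on pairwise correlations alone is enough there, since two Gaussian covariates with any nonzero correlation can cancel marginally.

In this paper we show that smooth components on a compact interval, the setting of [3] and [6], behave differently. We work with pairwise Gaussian copulas, for which Guo and Zhang [12] established the eigenvalue conditions used in additive regression, and with components whose sup norms have a bounded sum. There is then a critical correlation, equal to $1/\sqrt2$ for Lipschitz components, and it does not depend on the number of active covariates. Below it, a Lipschitz component cannot be cancelled, even if the correlation matrix is singular. We find the exact exponent relating $f_j$ to $m_j$. From it we obtain the signal boundary of marginal screening in terms of the true components, and we attain this boundary by marginal empirical likelihood.

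The mechanism is Hardy's uncertainty principle [13]. On the normal-score scale, the contribution of the other covariates is an entire function of limited growth, while a Hölder component approaches its endpoint values at a Gaussian rate. The two can cancel only if the correlation is large. We need a stable form of this principle with the sharp exponent. The use of harmonic measure for such exponents is classical [14, 15]. Our extremal examples use the Ohsawa–Takegoshi theorem [16] in the manner of Demailly [17].

The paper proceeds as follows. Section 2 describes the model and the screening statistic and states the main results. Section 3 gives a marginal method that also removes correlated inactive covariates. Section 4 contains examples, and Section 5 contains the proofs.

## §2. Marginal Empirical Likelihood with Correlated Covariates

### 2.1 Models and Notation

Let $(\boldsymbol x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol x,Y)$, where $\boldsymbol x=(X_1,\dots,X_p)^\tau$ and

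$$Y=\sum_{j=1}^p m_j(X_j)+\varepsilon,\qquad \mathsf E(\varepsilon\mid\boldsymbol x)=0,\qquad \mathsf E\,m_j(X_j)=0. \tag{1}$$

The active set is $\mathscr M_*=\{j:m_j\neq0\}$. We take each $X_j$ to be uniform on $[0,1]$, which amounts to applying its distribution function. This transformation preserves Hölder continuity when the original density is bounded below on a compact interval.

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions. Fix $\alpha\in(0,1]$. For functions on $[0,1]$ write

$$[m]_\alpha=\sup_{v\ne v'}\frac{|m(v)-m(v')|}{|v-v'|^\alpha},\qquad \|f\|_*=\sup_I|I|^{-1/2}\Big|\int_I f\Big|,$$

where $I$ ranges over intervals. Note that $\|f\|_*\le\|f\|_2\le\|f\|_\infty$. Put $r_n=\ln p/n$.

A *marginal utility* is any real function of $\{(X_{ij},Y_i)\}_{i=1}^n$, the same function being used for every $j$. Besides the statistics in [3–6], this includes statistics that use the whole bivariate distribution, such as distance correlation [18].

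### 2.2 Marginal Empirical Likelihood Methodology

If $f_j=0$, then $\mathsf E[1\{X_j\in I\}Y]=0$ for every interval $I$. With $g_{ijI}=1\{X_{ij}\in I\}Y_i$, the empirical likelihood ratio [19] for this moment condition is

$$\ell_{jI}(0)=-2\ln\sup\Big\{\prod_{i=1}^n n\omega_i:\ \omega_i\ge0,\ \sum_i\omega_i=1,\ \sum_i\omega_ig_{ijI}=0\Big\}=2\sup_\lambda\sum_{i=1}^n\ln(1+\lambda g_{ijI}).$$

This is the ratio of [6] for a B-spline of degree zero. Instead of fixing the knots, we scan over them, as in multiscale testing [20]. Let $\gamma_n=e^{\sqrt{\ln n}}\ln p$, and define

$$\ell_j(0)=\max\{\ell_{jI}(0):\ I\text{ contains at least }\gamma_n\text{ of the }X_{ij}\},\qquad \widehat{\mathscr M}=\{j:\ell_j(0)\ge\gamma_n\}.$$

The rule uses the covariates only through their ranks. It requires none of the constants in the assumptions below.

### 2.3 Main Results

We use the following assumptions.

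**A1** $\sum_{j=1}^p\|m_j\|_\infty\le K$.

**A2** With $Z_j=\Phi^{-1}(X_j)$, every pair $(Z_j,Z_l)$ is bivariate normal. The correlation matrix $\Sigma=(\rho_{jl})$ satisfies $|\rho_{jl}|\le\rho$ for distinct $j,l\in\mathscr M_*$, where $0<\rho<1$.

**A3** For positive constants $c_0,T_1,T_2,\nu$, we have $\mathsf E(\varepsilon^2\mid\boldsymbol x)\ge c_0$ and $\mathsf P(|\varepsilon|>z\mid\boldsymbol x)\le T_1\exp(-T_2z^\nu)$ for all $z>0$.

**A4** $p\ge n$, and $\ln p\le n^\iota$ for some $\iota<1$.

Nothing is assumed about the marginal projections $f_j$. Smoothness will be required only of the component that is to be detected.

To define the exponent, put

$$b=\frac{\rho^2}{2(1-\rho^2)},\qquad \psi(x)=\max\Big\{-\frac{\alpha x^2}2,\ \frac{x^2}4-1\Big\},\qquad x_0=\frac2{\sqrt{2\alpha+1}}.$$

The two branches of $\psi$ meet at $\pm x_0$, where $\psi$ takes its minimum $-2\alpha/(2\alpha+1)$. Let $\mathscr U$ be the class of subharmonic functions $u$ on $\mathbb C$ such that

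$$u(x+iy)\le by^2\quad\text{and}\quad u(x)\le\psi(x)\qquad\text{for all real }x,y.$$

Define

$$\vartheta=\vartheta(\alpha,\rho)=-\sup\{u(x):u\in\mathscr U,\ -x_0\le x\le x_0\}. \tag{2}$$

The constraint $by^2$ expresses the smoothing effect of the correlation. The first branch of $\psi$ expresses the Hölder condition, and the second expresses the smallness of $f_j$.

**Theorem 1** The exponent $\vartheta$ is positive if and only if $\rho^2<\alpha/(1+\alpha)$. It is nonincreasing in $\rho$, and

$$0\le\vartheta\le\frac{2}{2\alpha+1}\Big(\alpha-\frac{\rho^2}{1-\rho^2}\Big)_+,\qquad \lim_{\rho\to0}\vartheta=\frac{2\alpha}{2\alpha+1}.$$

**Theorem 2**

(i) Assume A1, A2 and $\rho^2<\alpha/(1+\alpha)$. For each $\xi\in(0,\vartheta)$ there is a constant $C=C(\alpha,\rho,\xi)$ such that every $j$ with $[m_j]_\alpha\le K$ satisfies

$$\|m_j\|_\infty\le CK\big(\|f_j\|_*/K\big)^{\vartheta-\xi}. \tag{3}$$

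(ii) The exponent is exact. Let $0<\rho<1$ and $\xi>0$. For all small $\eta$ there is a model with two covariates that satisfies A2 and

$$[m_1]_\alpha\le1,\qquad \|m_1\|_\infty+\|m_2\|_\infty\le\tfrac12,\qquad \|f_1\|_2\le\eta,\qquad \|m_1\|_\infty\ge\eta^{\vartheta+\xi}.$$

(iii) If $\rho^2\ge\alpha/(1+\alpha)$, there is a model with two covariates that satisfies A2 and the first two bounds in (ii), and has $m_1\ne0$ and $f_1=0$. If the inequality is strict, one can also have $[m_2]_\alpha\le1$.

Since $\mathsf E|f_j(X_j)|\ge\|f_j\|_*^2/K$, inequality (3) gives polynomial lower bounds for all three marginal signals used in [3, 5, 6]. The constant $C$ does not depend on $p$, on $|\mathscr M_*|$, or on $K$.

The next two theorems locate the boundary of marginal screening.

**Theorem 3** Assume A1–A4 and $\rho^2<\alpha/(1+\alpha)$, and let $0<\kappa<\vartheta/2$. With probability tending to one, uniformly over models with the same constants,

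$$\{j:[m_j]_\alpha\le K,\ \|m_j\|_\infty\ge r_n^\kappa\}\ \subset\ \widehat{\mathscr M}\ \subset\ \{j:\|f_j\|_2^2>r_n\} \tag{4}$$

and

$$|\widehat{\mathscr M}|\le\lambda_{\max}(\Sigma)\,\mathrm{Var}(Y)\,n/\ln p .$$

**Theorem 4** Assume A4, and let $0<\rho<1$, $\kappa>\vartheta/2$ and $0<c<1$. For all large $n$ there is a model with the following properties.

- It satisfies A1–A3 with $K=1$ and $Y\in\{-1,1\}$.
- It has $[m_1]_\alpha\le1$ and $\|m_1\|_\infty\ge r_n^\kappa$.
- The covariates $X_3,\dots,X_p$ are independent of each other and of $(X_1,X_2,Y)$.
- For every marginal utility, with probability tending to one, at least $p^{1-c}$ of $X_3,\dots,X_p$ score at least as high as $X_1$.

If $\rho^2\ge\alpha/(1+\alpha)$, the model can be chosen so that $m_1\neq0$ does not depend on $n$ and $X_1$ is independent of $Y$.

Thus the boundary is $(\ln p/n)^{\vartheta/2+o(1)}$. As $\rho\to0$, its exponent tends to the classical sup-norm exponent $\alpha/(2\alpha+1)$. The exponent is strictly smaller for every $\rho>0$, and it vanishes at the critical correlation.

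We have no closed form for $\vartheta$. Its optimality refers to the class A1–A3, in which the errors may be heteroscedastic and the other components need only be bounded. In a smaller class, such as one with independent errors, better rates may be possible.

The threshold, though not the exact exponent, extends beyond Gaussian copulas.

**Theorem 5** Assume A1, and let $[m_j]_\alpha\le K$. Suppose that $X_j=\Psi(Z)$, where $\Psi$ is the distribution function of a variable $Z$ with $\mathsf P(|Z|>z)\le2e^{-z^2/2}$ for $z>0$. Suppose also that, for each active $l\ne j$, one can write $Z=U_l+\sigma W_l$, where $W_l\sim\mathrm N(0,1)$ is independent of $(U_l,X_l)$. If $\sigma^2>1/(1+\alpha)$, then

$$\|m_j\|_\infty\le CK(\|f_j\|_*/K)^{\vartheta_0}$$

with positive constants $C,\vartheta_0$ depending only on $\alpha$ and $\sigma$. If these design conditions hold for all active $j$, and A3 and A4 hold, then (4) holds with probability tending to one for $0<\kappa<\vartheta_0/2$.

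This covers latent models $Z_j=U_j+\sigma W_j$ with independent Gaussian noise, $\sigma^2>1/(1+\alpha)$, and arbitrarily dependent $U_j$ satisfying $\mathsf Ee^{tU_j}\le e^{(1-\sigma^2)t^2/2}$. Under A2 one may take $\sigma^2=1-\rho^2$, so the threshold agrees with Theorem 1.

## §3. Marginal Selection Method for Correlated Covariates

The set $\widehat{\mathscr M}$ may contain inactive covariates that are correlated with active ones. Below the critical correlation they can be removed without any joint fit.

For bounded $g$ and $|t|\le1$, put $Q_tg(z)=\mathsf E\,g(tz+\sqrt{1-t^2}\,W)$, where $W\sim\mathrm N(0,1)$. These operators satisfy $Q_t=Q_\rho Q_{t/\rho}$ for $|t|\le\rho$. Hence, under A1 and A2, if $|\rho_{jl}|\le\rho$ for all active $l\neq j$, then

$$f_j=m_j+(Q_\rho g_j)\circ\Phi^{-1},\qquad g_j=\sum_{l\in\mathscr M_*\setminus\{j\}}Q_{\rho_{jl}/\rho}(m_l\circ\Phi),\qquad \|g_j\|_\infty\le K. \tag{5}$$

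All the other covariates therefore act through a single bounded function, which we can fit along with $m_j$. In this section the marginal distributions and $\alpha,\rho,K$ are known. Let $\mathscr I$ be the set of intervals in $[0,1]$ with endpoints in $n^{-1}\mathbb Z$ and length at least $\gamma_n/n$.

**Step 1:** Compute $S_{jI}=\sum_ig_{ijI}$ for each $j$ and each $I\in\mathscr I$.

**Step 2:** Over pairs $(m,g)$ with $[m]_\alpha\le K$, $\int m=0$ and $\|g\|_\infty\le K$, minimize to within $n^{-1/2}$ the convex criterion

$$D_j(m,g)=\max_{I\in\mathscr I}|I|^{-1/2}\Big|\frac{S_{jI}}n-\int_I\{m+(Q_\rho g)\circ\Phi^{-1}\}\Big|.$$

Call the result $(\widehat m_j,\widehat g_j)$. Criteria of this type go back to Nemirovski [21].

**Step 3:** Select $\widetilde{\mathscr M}=\{j:\|\widehat m_j\|_\infty\ge r_n^\kappa/2\}$.

**Theorem 6** Assume the conditions of Theorem 3, and let $|\rho_{jl}|\le\rho$ for every $j$ and every active $l\ne j$. With probability tending to one,

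$$\|\widehat m_j-m_j\|_\infty\le r_n^\kappa/3\qquad\text{for all }j\text{ with }[m_j]_\alpha\le K. \tag{6}$$

If every active component has $[m_j]_\alpha\le K$ and $\|m_j\|_\infty\ge r_n^\kappa$, then $\mathsf P(\widetilde{\mathscr M}=\mathscr M_*)\to1$.

No marginal estimator achieves (6) throughout this class for $\kappa>\vartheta/2$. If one did, $\|\widehat m_j\|_\infty$ would be a marginal utility contradicting Theorem 4.

## §4. Examples

In these examples we write $z=\Phi^{-1}(x)$.

**Example 7** (Cancellation at and above the critical correlation) Let $\mathrm{corr}(Z_1,Z_2)=\rho$ with $\rho^2>\alpha/(1+\alpha)$, and put $\beta^2=\alpha/\{\rho^2-\alpha(1-\rho^2)\}$. Take

$$m_1(x)=c\{\Phi(\sqrt\alpha\,z)-\tfrac12\},\qquad m_2(x)=-c\{\Phi(\beta z)-\tfrac12\}.$$

Then

$$\mathsf E\{\Phi(\beta Z_2)\mid Z_1=z\}=\Phi\Big(\frac{\beta\rho z}{\sqrt{1+\beta^2(1-\rho^2)}}\Big)=\Phi(\sqrt\alpha\,z),$$

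so $f_1=0$. Since $\beta^2\ge\alpha$, both derivatives are $O(\phi(z)^{\alpha-1})$, and both components are Hölder of order $\alpha$ by (7) below. If $\rho^2=\alpha/(1+\alpha)$, replace $\Phi(\beta z)$ by $1\{z>0\}$.

For $\alpha=1$ the hidden component $m_1$ is linear. Moreover, $m_2$ has bounded derivatives of all orders below $\beta^2=1/(2\rho^2-1)$, which tends to infinity as $\rho\downarrow1/\sqrt2$. Requiring more derivatives therefore does not raise the threshold.

**Example 8** (A singular design) Let $Z_1,Z_2,Z_3$ be independent and $Z_4=(Z_1+Z_2+Z_3)/\sqrt3$. A linear model in the $Z_j$ is not even identifiable. Yet the largest correlation is $1/\sqrt3<1/\sqrt2$. By Theorem 6, every Lipschitz component is consistently estimated from its own covariate and the response.

**Example 9** (The role of the assumptions) Regularity at the endpoints cannot be dropped. For any $\rho>0$, the centred versions of $m_1=-e^{-(1-\rho^2)/2}\cos(\rho z)$ and $m_2=\cos z$ give $f_1=0$. These functions are bounded and smooth on $(0,1)$, but not Hölder on $[0,1]$. Likewise, the hidden component in Example 5 of [6] is linear in $z$ and so is not Hölder in $x$.

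Some condition on the copula is also needed. Under the density $1+t(2x_1-1)(2x_2-1)$ with $0<t\le1$, the components $m_1(x)=-t(x-\frac12)/3$ and $m_2(x)=x-\frac12$ give $f_1=0$.

## §5. Proofs

The letter $C$ denotes constants that may depend on the fixed parameters, including $\xi$, but not on $n$, $p$ or $\eta$. We use the maximum principle and the two-constants theorem for subharmonic functions [14].

We also use the following fact, for $m$ locally absolutely continuous on $(0,1)$:

$$|m'(\Phi(z))|\le A\,\phi(z)^{\alpha-1}\ \text{ for almost all }z\quad\Longrightarrow\quad[m]_\alpha\le CA. \tag{7}$$

Indeed, $\min\{\Phi(z),1-\Phi(z)\}\le2\phi(z)$, and the integral of $\min(v,1-v)^{\alpha-1}$ over an interval of length $t$ is at most $2t^\alpha/\alpha$.

**Lemma 10** Let $0<b<a$ and $R>0$. Suppose that $u$ is subharmonic on $\mathbb C$, that $u(x+iy)\le by^2$ everywhere, and that $u(x)\le-ax^2$ for $0\le x\le R$. Put $\tau=\exp\{-18\pi^2a/(a-b)\}$. Then

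$$u(z)\le-a\tau R^2\qquad\text{for }|z|\le\sqrt\tau R/2 .$$

**Proof** By scaling we may take $R=1$. Put $d=a-b$. On the upper half of the unit disc, consider the subharmonic function $v(w)=u(\sqrt w)+b\,\mathrm{Re}\,w$. It is at most $-dw$ on $[0,1]$, at most $0$ on $[-1,0]$, and at most $b$ on the semicircle.

The function

$$M(w)=\frac d\pi\big\{\mathrm{Im}\,w\,\ln|w|-(\pi-\arg w)\,\mathrm{Re}\,w\big\}+a\big\{\mathrm{Re}(w^2)+2\,\mathrm{Im}\,w\big\}$$

is harmonic in the half disc and continuous on its closure. It equals $-dw+aw^2$ on $[0,1]$ and $aw^2$ on $[-1,0]$. On the semicircle its first term is at least $-d$ and its second is at least $a$. Hence $v\le M$.

Take $w=\tau e^{2i\theta}$ with $0\le\theta\le\pi/2$, and repeat the argument for $u(\bar z)$. This gives

$$u(\sqrt\tau e^{i\theta})\le\tau\Big\{5a-\frac d\pi|\sin2\theta|\ln\frac1\tau\Big\},\qquad|\theta|\le\frac\pi2.$$

On the rest of this circle, $u\le b\tau\le5a\tau$.

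The mean of $|\sin2\theta|\,1\{|\theta|\le\pi/2\}$ over the circle is $1/\pi$. For $|z|\le\sqrt\tau/2$, the Poisson kernel is at least $1/3$. Therefore

$$u(z)\le\tau\Big\{5a-\frac{d}{3\pi^2}\ln\frac1\tau\Big\}=-a\tau.\qquad\square$$

**Lemma 11** (Ohsawa–Takegoshi [16], in dimension one) Let $\Omega$ be subharmonic on $\mathbb C$ with $\Omega(z_*)>-\infty$. There is an entire function $H_0$ with $H_0(z_*)=e^{\Omega(z_*)/2}$ and

$$\int_{\mathbb C}|H_0(z)|^2e^{-\Omega(z)}(1+|z-z_*|^2)^{-2}\,dx\,dy\le C,$$

where $C$ is an absolute constant.

**Lemma 12** Let $0<\xi<\vartheta$. Suppose that $[m]_\alpha\le1$, $\int m=0$ and $\|g\|_\infty\le1$, and put $f=m+(Q_\rho g)\circ\Phi^{-1}$. Then $\|m\|_\infty\le C\|f\|_*^{\vartheta-\xi}$.

**Proof** Since $\|m\|_\infty\le1$, it suffices to show that $\|f\|_*\le\eta$ implies $\|m\|_\infty\le\eta^{\vartheta-\xi}$ for small $\eta$. Put $L=\ln(1/\eta)$, $\sigma^2=1-\rho^2$ and $\xi'=\xi/5$. All $o(L)$ terms below are uniform in $m$ and $g$.

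The function

$$h(z)=Q_\rho g(z)=\int g(w)\,\sigma^{-1}\phi\{(w-\rho z)/\sigma\}\,dw$$

is entire, and $|h(x+iy)|\le e^{by^2}$. Cauchy's estimate gives

$$|h'(x+iy)|\le e^{b(|y|+1)^2}\le Ce^{(1+\xi')by^2}. \tag{8}$$

We first bound $h'$ on the real line. Fix a real $x$ with $|x|\le2\sqrt L$, and define

$$F(z)=\int_x^z\{h(w)+m(\Phi(x))\}\phi(w)\,dw.$$

On the disc $|z-x|\le1$ we have $|F|\le C$. For real $z$ in this disc,

$$F(z)=\int_{\Phi(x)}^{\Phi(z)}\{f(v)-m(v)+m(\Phi(x))\}\,dv,\qquad |\Phi(z)-\Phi(x)|\le t:=\phi(x)e^{2\sqrt L}.$$

So $|F|\le A:=\eta t^{1/2}+t^{1+\alpha}$ on the real diameter. Note that $A\ge e^{-2L}$.

In either half of the unit disc, the harmonic measure of the semicircle at a point $\zeta$ is $(2/\pi)\arctan\{2|\mathrm{Im}\,\zeta|/(1-|\zeta|^2)\}$. This is at most $2|\mathrm{Im}\,\zeta|$ when $|\zeta|\le1/2$. By the two-constants theorem,

$$|F(z)|\le A(Ce^{2L})^{2/L}\le CA\qquad\text{for }|z-x|\le1/L.$$

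Hence $|F'(x)|+|F''(x)|\le CL^2A$. Since $h'(x)\phi(x)=F''(x)+xF'(x)$, we obtain

$$|h'(x)|\le e^{o(L)}\big(\eta e^{x^2/4}+e^{-\alpha x^2/2}\big)\le\exp\{L\psi(x/\sqrt L)+o(L)\}. \tag{9}$$

For $|x|>2\sqrt L$ we have $\psi(x/\sqrt L)\ge0$, so the last bound in (9) follows from (8).

Suppose that $h'\not\equiv0$. By (8), (9) and $\psi\ge-1$, the function

$$u(\zeta)=\frac{\ln|h'(\sqrt L\,\zeta)|}{(1+\xi')L}-2\xi'$$

belongs to $\mathscr U$ for large $L$. Definition (2) then gives

$$|h'(x)|\le\eta^{\vartheta-4\xi'}\qquad\text{for }|x|\le x_0\sqrt L.$$

This bound is trivial if $h'\equiv0$.

Finally, let $J=[\Phi(-x_0\sqrt L),\Phi(x_0\sqrt L)]$ and $t_0=e^{-x_0^2L/2}=\eta^{2/(2\alpha+1)}$. Each $v\in J$ lies in a subinterval of $J$ of length $t_0$. Averaging $m=f-h\circ\Phi^{-1}$ over this subinterval gives

$$|m(v)+h(0)|\le t_0^\alpha+\eta t_0^{-1/2}+2\sqrt L\,\eta^{\vartheta-4\xi'}.$$

Every point of $[0,1]$ is within $t_0$ of $J$, so this bound extends to $[0,1]$ at the cost of another $t_0^\alpha$.

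The constant function $\min\psi$ belongs to $\mathscr U$, so $\vartheta\le2\alpha/(2\alpha+1)$. Thus $t_0^\alpha=\eta t_0^{-1/2}\le\eta^\vartheta$. As $\int m=0$, we conclude that

$$\|m\|_\infty\le2\|m+h(0)\|_\infty\le\eta^{\vartheta-5\xi'}$$

for large $L$. $\square$

**Lemma 13** Let $y_1,\dots,y_N\in[-T,T]$, and put $S=\sum y_i$, $V=\sum y_i^2$ and $\ell=2\sup_\lambda\sum\ln(1+\lambda y_i)$. Then $\ell\ge S^2/(2NT^2)$. If $|S|<V/(6T)$, then $\ell\le3S^2/(2V)$.

**Proof** For $|v|\le1/2$ we have $v-v^2\le\ln(1+v)\le v-v^2/3$. The choice $\lambda=S/(2NT^2)$ gives the lower bound.

For $|\lambda|\le1/(2T)$, the sum is at most $\lambda S-\lambda^2V/3\le3S^2/(4V)$. If $|S|<V/(6T)$, the sum is negative at $\lambda=\pm1/(2T)$. It is concave and vanishes at $0$, so its supremum is attained between these two points. $\square$

**Proof of Theorem 1** Put $a=\alpha/2$. The condition $\rho^2<\alpha/(1+\alpha)$ is the same as $b<a$. The class $\mathscr U$ increases with $\rho$, and its members are nonpositive on the real line. So $\vartheta$ is nonnegative and nonincreasing.

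Let $b'=\min(a,b)$, and consider the harmonic function

$$u(\zeta)=-b'\,\mathrm{Re}(\zeta^2)-(a-b')x_0^2.$$

It is at most $by^2$ everywhere. On the real line it is at most $-ax^2$ for $|x|\le x_0$, and at most $-ax_0^2=\min\psi$ for $|x|\ge x_0$. Thus $u\in\mathscr U$ and $\vartheta\le(a-b')x_0^2$. This is the stated upper bound, and it shows that $\vartheta=0$ when $b\ge a$.

If $b<a$, Lemma 10 applies to every $u\in\mathscr U$ with $R=x_0$. It gives $u(x)\le-a\tau x_0^2$ for $|x|\le\sqrt\tau x_0/2$. On the rest of $[-x_0,x_0]$ we have $u(x)\le-ax^2\le-a\tau x_0^2/4$. Hence $\vartheta>0$.

For the limit, fix $\xi>0$ and a closed interval $J$ around $x_0$ on which $\psi\le\min\psi+\xi$. Let $G$ be the Green function of $\mathbb C\setminus J$ with pole at infinity. On the circle $|\zeta|=b^{-1/2}$, every $u\in\mathscr U$ is at most $1$. For small $b$, the maximum principle gives

$$u\le\min\psi+\xi+2G\Big/\min_{|\zeta|=b^{-1/2}}G(\zeta)$$

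inside the circle. The last term tends to zero uniformly on $[-x_0,x_0]$ as $b\to0$. Together with the upper bound, this proves the limit. $\square$

**Proof of Theorem 2** Part (i) is trivial for inactive $j$. For active $j$ it follows from (5) and Lemma 12, after division by $K$. Part (iii) is Example 7 with $c$ small.

For part (ii), let $\xi\in(0,1)$ and $L=\ln(1/\eta)$. Choose $u\in\mathscr U$ and $x_*\in[-x_0,x_0]$ with $u(x_*)\ge-\vartheta-\xi$. By upper semicontinuity and compactness, there is $\delta>0$ such that

$$u(\zeta)\le\psi(x)+\xi\qquad\text{whenever }x\in[-3,3]\text{ and }|\zeta-x|\le\delta. \tag{10}$$

*An entire function.* Apply Lemma 11 with $\Omega(z)=2(1-\xi)Lu(z/\sqrt L)$ and $z_*=x_*\sqrt L$. The mean value inequality on unit discs gives

$$|H_0(z)|\le C(L+|z|^2)\exp\Big\{(1-\xi)L\sup_{|w-z|\le1}u(w/\sqrt L)\Big\}.$$

Define

$$H(z)=\tfrac12e^{-\xi bz^2/2}\big\{H_0(z)+\overline{H_0(\bar z)}\big\},$$

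which is entire and real on the real line. From $u\le by^2$ we get

$$|H(x+iy)|\le CL\exp\{(1-\xi/4)by^2-\xi bx^2/4\}. \tag{11}$$

From (10), $\psi\ge-1$ and Cauchy's estimate we get, for large $L$,

$$|H(x)|+|H'(x)|\le CL\,\eta^{-2\xi}\exp\{L\psi(x/\sqrt L)\}\qquad\text{for real }|x|\le3\sqrt L. \tag{12}$$

Since $u(x_*)\le0$ and $x_*^2\le4$, we also have

$$H(z_*)\ge\eta^{\vartheta+(1+2b)\xi}. \tag{13}$$

*The second component.* Put $\sigma^2=1-\rho^2$, so that $b/\rho^2=1/(2\sigma^2)$. Shift the contour in the Fourier integral of $x\mapsto H(x/\rho)$ and use (11). Its Fourier transform at $\omega$ is then bounded by

$$CL\exp\Big\{-\frac{\sigma^2\omega^2}{2(1-\xi/4)}\Big\}.$$

The transform remains integrable after multiplication by $e^{\sigma^2\omega^2/2}$. Inverting this product gives a real function $g$ with $\|g\|_\infty\le CL$ and $Q_\rho g=H$.

*The first component.* Let $\chi$ equal $1$ for $|x|\le x_0\sqrt L$, equal $0$ for $|x|\ge x_0\sqrt L+1$, and be linear in between. On its support, $L\psi(x/\sqrt L)\le-\alpha x^2/2+C\sqrt L$. So (12) gives, for large $L$,

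$$|(\chi H)'(x)|\le\eta^{-3\xi}e^{-\alpha x^2/2}. \tag{14}$$

For $x_0\sqrt L\le|x|\le2\sqrt L$, (12) gives $H(x)^2\phi(x)\le CL^2\eta^{2-4\xi}$. The set $|x|>2\sqrt L$ has normal probability at most $\eta^2$, and $|H|\le CL$ there by (11). Hence, for $Z\sim\mathrm N(0,1)$,

$$\mathsf E\{(1-\chi)H\}^2(Z)\le CL^3\eta^{2-4\xi}. \tag{15}$$

*The model.* Take $\mathrm{corr}(Z_1,Z_2)=\rho$. Let $m_1$ and $m_2$ be the centred versions of $-\eta^{4\xi}(\chi H)\circ\Phi^{-1}$ and $\eta^{4\xi}g\circ\Phi^{-1}$. Then $f_1$ is the centred version of $\eta^{4\xi}\{(1-\chi)H\}\circ\Phi^{-1}$.

By (7) and (14), $\|m_1\|_\infty\le[m_1]_\alpha\le C\eta^\xi$. Also $\|m_2\|_\infty\le CL\eta^{4\xi}$, and (15) gives $\|f_1\|_2\le\eta$ for small $\eta$. The function $\chi H$ takes the values $0$ and $H(z_*)$, so (13) gives

$$\|m_1\|_\infty\ge\tfrac12\eta^{\vartheta+(5+2b)\xi}.$$

Since $\xi$ is arbitrary, part (ii) follows. $\square$

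**Proof of Theorem 3** Put $T=(\ln n)^{2/\nu}$. By A1 and A3, all $|Y_i|\le T$ with probability tending to one. Truncating $Y$ at $T$ changes its first two conditional moments by $o(1/n)$. Note also that $|f_j|\le K$, and that $\gamma_n/\ln p$ eventually exceeds every power of $T$.

For an interval $I$, let $N_{jI}$ be the number of $X_{ij}$ in $I$, and put $S_{jI}=\sum_ig_{ijI}$ and $V_{jI}=\sum_ig_{ijI}^2$. Given the $j$th column, intervals pick out at most $n^2\le p^2$ nonempty sets of observations. Apply Hoeffding's inequality conditionally on this column to the truncated responses and their squares, and take a union bound. With probability tending to one, for all $j$ and $I$,

$$\Big|S_{jI}-\sum_{X_{ij}\in I}f_j(X_{ij})\Big|\le4T\sqrt{N_{jI}\ln p},\qquad V_{jI}\ge\frac{c_0N_{jI}}4\ \text{ if }N_{jI}\ge\gamma_n. \tag{16}$$

Next apply Bernstein's inequality to sums over the $X_{ij}$, and combine it with (16). With probability tending to one, for all $j$ and all $I\in\mathscr I$,

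$$N_{jI}\le2n|I|,\qquad\Big|S_{jI}-n\int_If_j\Big|\le CT\sqrt{n|I|\ln p}, \tag{17}$$

and

$$\sum_if_j(X_{ij})^2\le C\ln p\qquad\text{for all }j\text{ with }\|f_j\|_2^2\le r_n. \tag{18}$$

We work on the intersection of these events.

We need one more observation. For a function $f$ bounded by a constant,

$$\|f\|_*\le\max_{I\in\mathscr I}|I|^{-1/2}\Big|\int_If\Big|+C\sqrt{\gamma_n/n}. \tag{19}$$

For intervals of length at most $3\gamma_n/n$, this follows from boundedness. A longer interval contains a member of $\mathscr I$ that omits a length of at most $2/n$.

*First inclusion.* Suppose that $j\notin\widehat{\mathscr M}$, and let $I\in\mathscr I$. If $N_{jI}\ge\gamma_n$, Lemma 13 gives $|S_{jI}|\le T\sqrt{2N_{jI}\gamma_n}$. If $N_{jI}<\gamma_n$, the same bound follows from $|S_{jI}|\le TN_{jI}$. By (17), (19) and A4,

$$\|f_j\|_*\le CT\sqrt{\gamma_n/n}=r_n^{1/2-o(1)}.$$

If $[m_j]_\alpha\le K$, then (3) with $\xi<\vartheta-2\kappa$ gives $\|m_j\|_\infty<r_n^\kappa$ for large $n$.

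*Second inclusion.* Suppose that $\|f_j\|_2^2\le r_n$. By (16), (18) and the Cauchy–Schwarz inequality, $|S_{jI}|\le CT\sqrt{N_{jI}\ln p}$. When $N_{jI}\ge\gamma_n$, this is less than $V_{jI}/(6T)$ for large $n$. Lemma 13 then gives $\ell_{jI}(0)\le CT^2\ln p<\gamma_n$. So $j\notin\widehat{\mathscr M}$.

*Size.* For pairwise Gaussian scores and centred square-integrable functions $f_j$, Guo and Zhang [12, Corollary 1] proved that

$$\mathsf E\Big\{\sum_jf_j(X_j)\Big\}^2\le\lambda_{\max}(\Sigma)\sum_j\|f_j\|_2^2.$$

Since $\sum_j\|f_j\|_2^2=\mathsf E\{Y\sum_jf_j(X_j)\}$, the Cauchy–Schwarz inequality gives $\sum_j\|f_j\|_2^2\le\lambda_{\max}(\Sigma)\mathrm{Var}(Y)$. The bound on $|\widehat{\mathscr M}|$ now follows from the second inclusion. $\square$

**Proof of Theorem 4** Choose $\xi>0$ with $(1/2+\xi)(\vartheta+\xi)\le\kappa$. Take the components from Theorem 2(ii) with $\eta=r_n^{1/2+\xi}$. Then $\|m_1\|_\infty\ge r_n^\kappa$ and $n\|f_1\|_2^2=o(\ln p)$.

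Let $Y\in\{-1,1\}$ have conditional mean $m_1(X_1)+m_2(X_2)$, and add independent uniform covariates $X_3,\dots,X_p$. The error is bounded and has conditional variance at least $3/4$, so A3 holds.

Consider the responses together with columns $1,3,\dots,p$. Let $\mathsf P_0$ be the law under which column 1 is also independent of the responses. The likelihood ratio with respect to $\mathsf P_0$ is $\prod_i\{1+Y_if_1(X_{i1})\}$. Its second moment under $\mathsf P_0$ is $(1+\|f_1\|_2^2)^n=p^{o(1)}$.

Let $d=\lceil p^{1-c}\rceil$, and let $E$ be the event that fewer than $d$ of $X_3,\dots,X_p$ score at least as high as $X_1$. Among any $p-1$ numbers, at most $d$ have fewer than $d$ others at least as large. The scores are exchangeable under $\mathsf P_0$, so $\mathsf P_0(E)\le d/(p-1)$. By the Cauchy–Schwarz inequality,

$$\mathsf P(E)\le p^{-c/2+o(1)}\to0.$$

For the last assertion, use the components from Theorem 2(iii). Then $f_1=0$, and a binary $Y$ is independent of $X_1$. $\square$

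**Proof of Theorem 5** Take $K=1$, and suppose that $\|f_j\|_*\le\eta<1$. If there is no other active covariate, then $f_j=m_j$, and averaging over intervals of length $\eta$ gives the claim. Otherwise fix an active $l_0\ne j$. With $\bar\Phi=1-\Phi$, define

$$S(z)=\sum_{l\in\mathscr M_*\setminus\{j\}}\mathsf E\Big[m_l(X_l)\,\bar\Phi\Big(\frac{z-U_l}\sigma\Big)\Big]+m_j(1)\,\mathsf E\,\bar\Phi\Big(\frac{z-U_{l_0}}\sigma\Big).$$

Integration along a vertical segment gives

$$|\bar\Phi(x+iy)|\le1+(2\pi)^{-1/2}\int_0^{|y|}e^{v^2/2}\,dv\le2e^{y^2/2}.$$

So $S$ is entire, and $|S(x+iy)|\le2e^{by^2}$, where in this proof $b=1/(2\sigma^2)$.

For real $x$,

$$S(x)=\int_{\Psi(x)}^1f_j-D(\Psi(x)),\qquad\text{where}\quad D(v)=\int_v^1\{m_j-m_j(1)\}.$$

Put $a=(1+\alpha)/2$, so that $b<a\le1$, and put $R^2=\ln(1/\eta)/a$. For $0\le x\le R$, the Hölder and tail conditions give

$$|S(x)|\le\eta+4e^{-ax^2}\le5e^{-ax^2}.$$

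Apply Lemma 10 to $\ln(|S|/5)$. It gives $|S(x)|\le5\eta^\tau$, and hence $|D(\Psi(x))|\le6\eta^\tau$, for $|x|\le\sqrt\tau R/2$.

Every $v\in[0,1]$ is within $2e^{-\tau R^2/8}\le2\eta^{\tau/8}$ of such a point $\Psi(x)$. Since $D$ is 1-Lipschitz, $\|D\|_\infty\le8\eta^{\tau/8}$. Averaging over intervals of length $t=\eta^{\tau/16}$ gives

$$\|m_j-m_j(1)\|_\infty\le t^\alpha+16\eta^{\tau/8}/t\le17\eta^{\alpha\tau/16}.$$

As $\int m_j=0$, the inequality follows with $\vartheta_0=\alpha\tau/16$.

The proof of (4) used A2 only through (3), so the last assertion follows as well. $\square$

**Proof of Theorem 6** Work on the event (17), and let $[m_j]_\alpha\le K$. By (5), the pair $(m_j,g_j)$ is feasible in Step 2, and $D_j(m_j,g_j)\le CT\sqrt{r_n}$. Therefore $D_j(\widehat m_j,\widehat g_j)\le CT\sqrt{r_n}$ as well. By the triangle inequality and (19),

$$\big\|(\widehat m_j-m_j)+\{Q_\rho(\widehat g_j-g_j)\}\circ\Phi^{-1}\big\|_*\le r_n^{1/2-o(1)}.$$

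Apply Lemma 12 to the pair $(\widehat m_j-m_j,\ \widehat g_j-g_j)/(2K)$ with $\xi<\vartheta-2\kappa$. This gives (6) for large $n$.

Under the additional conditions, (6) holds for every $j$. Active covariates then have $\|\widehat m_j\|_\infty\ge2r_n^\kappa/3$, and inactive ones have $\|\widehat m_j\|_\infty\le r_n^\kappa/3$. Hence $\widetilde{\mathscr M}=\mathscr M_*$. $\square$
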